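\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[hidelinks]{hyperref}
\usepackage[paper=a4paper, left=1.3in, right=1.3in, top=1.4in, bottom=1.4in]{geometry}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}[1]{\mathbb{P}\left( #1 \right)}
\newcommand{\scal}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title[Lower tails for norms of sums of two-sided exponentials]{Lower tail bounds for norms of sums of independent two-sided exponential random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that every square-integrable even convex function of independent two-sided exponential random variables has a sub-Gaussian lower tail, with its true variance as the variance proxy. For an arbitrary norm of a sum with vector weights, we obtain a Janson-type lower tail bound with the optimal exponent. With the variance multiplied by $3$, the first result extends to all independent Gaussian scale mixtures.
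\end{abstract}

\maketitle

\section{Introduction}

The two tails of the norm of a random sum can behave very differently. One large summand is enough to make the norm large, while making it small may require many summands to cooperate. Concentration inequalities for Lipschitz functions treat both tails alike and cannot detect this.

Let $Y_1,\ldots,Y_n$ be independent mean $1$ exponential random variables and let $S=\sum a_iY_i$ with $a_i>0$. Along with his estimates for the upper tail of $S$, Janson proved (Theorem 5.1 in \cite{Jan}) that for $0<t<1$,
\begin{equation}\label{eq:J}
\p{S\le t\E S}\le \exp\big(-\alpha(t-1-\log t)\big),\qquad \alpha=\frac{\E S}{\max_{i\le n}a_i}.
\end{equation}
Li and Tkocz in \cite{LT} carried the upper tail estimates over to two-sided exponentials $X_i$ and found that the largest weight still dictates the rate of decay. Their sums are symmetric, so \eqref{eq:J} has no separate counterpart there. It does have one if the weights are vectors $v_i$ in a normed space and we consider $\|\sum X_iv_i\|$. Janson's sums correspond to $v_i=a_ie_i$ in $\ell_1^n$.

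Does the largest weight leave any trace in the \emph{lower} tail of such a norm? One might expect so, because the norm is a supremum of the real-valued sums from \cite{LT}, whose lower tails are only exponential. We show that it does not: two moments control the lower tail, with sharp constants.

\begin{theorem}\label{thm:conv}
Let $X=(X_1,\ldots,X_n)$ have independent coordinates with density $\frac12e^{-|x|}$. Let $f\colon\R^n\to\R$ be even and convex, with $\E f(X)^2<\infty$. For every $\lambda>0$,
\begin{equation}\label{eq:conv}
\E e^{-\lambda(f(X)-\E f(X))}\le \exp\left(\frac{\lambda^2}{2}\Var f(X)\right).
\end{equation}
In particular, $\p{f(X)<\E f(X)-u\sqrt{\Var f(X)}}\le e^{-u^2/2}$ for $u>0$.
\end{theorem}

\begin{theorem}\label{thm:norm}
Let $X$ be as above and let $S=\sum_{i=1}^nX_iv_i$, where $v_1,\ldots,v_n$ are vectors in a normed space, not all zero. Put $\beta=\frac{(\E\|S\|^2)^2}{\Var(\|S\|^2)}$. For every $\theta>0$,
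\begin{equation}\label{eq:laplace}
\E\exp\left(-\theta\frac{\beta\|S\|^2}{\E\|S\|^2}\right)\le(1+\theta)^{-\beta}.
\end{equation}
In particular, for every $0<t<1$,
\begin{equation}\label{eq:norm}
\p{\|S\|^2\le t\E\|S\|^2}\le\exp\big(-\beta(t-1-\log t)\big).
\end{equation}
\end{theorem}

The two sides of \eqref{eq:conv} agree to second order at $\lambda=0$, and $f(x)=x_1$ shows that evenness cannot be dropped. For Theorem \ref{thm:norm}, take the Euclidean space $\R^k$ and let the coordinates of $S$ be independent normalised sums of $m$ two-sided exponentials. As $m\to\infty$, $\|S\|^2$ converges in law and in moments to $\chi^2_k$, so $\beta\to k/2$ and \eqref{eq:laplace} becomes an equality. Letting $k\to\infty$, we see from Cram\'er's theorem that $t-1-\log t$ in \eqref{eq:norm} cannot be increased for any $t$.

Lower tail bounds at the scale of the variance were discovered by Paouris and Valettas \cite{PV} for convex functions of Gaussian vectors. Sharp forms are due to Valettas \cite{Val} and Chen \cite{Chen}, who obtained the Gaussian analogue of Theorem \ref{thm:conv}; see also the recent work \cite{HTW} on Cauchy-type and Gaussian measures. The proof in \cite{PV} rests on Ehrhard's inequality, and the lack of such bounds beyond Gaussian-like laws is pointed out in \cite{PTV}. For two-sided exponentials, estimates of the type of Theorems \ref{thm:conv} and \ref{thm:norm} were known, with unspecified constants, for \emph{unconditional} functions, that is functions of $|X_1|,\ldots,|X_n|$ (Theorem 2.2 and Proposition 3.4 in \cite{PV}). These are convex functions of $2n$ Gaussians, a reduction which is unavailable once the signs matter. For general norms, small ball estimates with weaker exponents were obtained in \cite{ENT, PV2}. For instance, the exponent in \cite{ENT} is linear in the inradius of the unit ball, whereas \eqref{eq:norm} gives a quadratic one.

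As in \cite{ENT, LT}, we begin by writing two-sided exponentials as Gaussian mixtures. Evenness guarantees that tilting by $e^{-f}$ can only decrease the mixing variables. This lets us transport the Gaussian and the mixing variables separately, and the two costs add up to the variance of $f$. The details are in Section \ref{sec:proof}. In Section \ref{sec:gen} we prove \eqref{eq:conv} for arbitrary independent Gaussian mixtures with $\frac32$ in place of $\frac12$, and show that $\frac12$ fails in that generality. Section \ref{sec:rem} contains consequences for moments and small balls.

\section{Proofs of Theorems \ref{thm:conv} and \ref{thm:norm}}\label{sec:proof}

For $0<t\le1$, write
\[
I(t)=t-1-\log t,\qquad \omega(t)=\sqrt{I(t)}.
\]
Both theorems come from one inequality.

\begin{proposition}\label{prop:main}
Under the assumptions of Theorem \ref{thm:conv}, for every $0<t<1$,
\begin{equation}\label{eq:main}
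-\log\E e^{-(1-t)f(X/\sqrt t)}\ge(1-t)\E f(X)+I(t)\Big(\E\scal{X}{\nabla f(X)}-\Var f(X)\Big).
\end{equation}
\end{proposition}

Here $\nabla f$ exists almost everywhere and $\scal{x}{\nabla f(x)}\ge f(x)-f(0)\ge0$. To obtain \eqref{eq:conv}, apply \eqref{eq:main} to $\lambda f/(1-t)$, discard the gradient term and let $t\to1$, using $I(t)/(1-t)^2\to\frac12$. To obtain \eqref{eq:laplace}, take $f(x)=\beta\|\sum x_iv_i\|^2/\E\|S\|^2$. Then $\E f(X)=\Var f(X)=\beta$ and $\scal{x}{\nabla f(x)}=2f(x)$, so \eqref{eq:main} reads
\[
-\log\E e^{-\frac{1-t}{t}f(X)}\ge\beta\big(1-t+I(t)\big)=-\beta\log t.
\]
This is \eqref{eq:laplace} with $\theta=\frac{1-t}{t}$. The tail bounds in both theorems follow from Markov's inequality, with this same $\theta$ for \eqref{eq:norm}.

It remains to prove Proposition \ref{prop:main}. Call $f$ \emph{regular} if it is even, convex and smooth, and its partial derivatives of every positive order are bounded. It is enough to treat regular functions. Indeed, we can assume $f\ge f(0)=0$. Let $f^{(m)}$ be the convolution of $x\mapsto\inf_z(f(z)+m|x-z|)$ with a smooth even probability density supported in $\{|x|\le m^{-2}\}$, where $|\cdot|$ is the Euclidean norm. Then $f^{(m)}$ is regular, $0\le f^{(m)}\le f+1$ and $f^{(m)}\to f$ pointwise. By convexity, $\nabla f^{(m)}\to\nabla f$ wherever $f$ is differentiable. Thus \eqref{eq:main} passes to the limit, by Fatou's lemma for the gradient term and dominated convergence for the others.

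\subsection{An elementary inequality}

We have
\begin{equation}\label{eq:I}
\frac{(1-x)^2}{2}\le I(x)\le\frac{(1-x)^2}{2x},\qquad I(xy)=I(x)+I(y)+(1-x)(1-y)
\end{equation}
for $x,y\in(0,1]$, where the bounds follow from $I(x)=\sum_{k\ge2}(1-x)^k/k$. The lower bound says that $2II''\ge(I')^2$, so $\omega$ is convex. Combined with the identity, it also gives $\omega(xy)\le\omega(x)+\omega(y)$.

\begin{lemma}\label{lm:scalar}
Let $0<r<1$, $a=\frac{1-r}{r}$ and $0<d\le1$. For every $y\ge0$,
\[
(1-r)dy+\log(1+ady)\ge\big(-2\log r-\omega(r^2)\omega(d^2)\big)y-I(r)y^2.
\]
\end{lemma}
\begin{proof}
Let $y>0$ and $z=1/(1+ady)$. Then $\log(1+ady)=adyz+I(z)$ and $I(z)+I(r)y^2\ge2\omega(z)\omega(r)y$. Since $I(x^2)=(1-x)^2+2I(x)$, the Cauchy--Schwarz inequality gives
\[
\omega(r^2)\omega(d^2)\ge(1-r)(1-d)+2\omega(r)\omega(d).
\]
Consequently,
\begin{align*}
(1-r)d+\frac{\log(1+ady)}{y}+I(r)y+\omega(r^2)\omega(d^2)
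&\ge1-r+adz+2\omega(r)\big(\omega(d)+\omega(z)\big)\\
&\ge1-r+adz+2\omega(r)\omega(dz).
\end{align*}
The function $\omega$ lies above its tangent at $r$ and $I'(r)=-a$, so $2\omega(r)\omega(dz)\ge2I(r)-a(dz-r)$. The right hand side is therefore at least $1-r+2I(r)+ar=-2\log r$.
\end{proof}

\subsection{The Gaussian factor}

Let $G$ be a standard Gaussian vector in $\R^n$. The next lemma bounds the Laplace transform of $f$ at a contracted copy of $G$, using only statistics of $f$ at $G$ itself. Its second part will be needed in Section \ref{sec:gen}.

\begin{lemma}\label{lm:gauss}
Let $f$ be regular and $w_i=\E G_i\partial_if(G)=\E\partial_{ii}f(G)\ge0$. Let $D$ be a diagonal matrix with entries $d_1,\ldots,d_n\in(0,1]$. For every $0<t<1$,
\begin{equation}\label{eq:G1}
\begin{split}
-\log\E e^{-(1-t)f(DG/\sqrt t)}\ge{}&(1-t)\E f(G)+I(t)\Big(\sum w_i-\Var f(G)\Big)\\
&-\omega(t)\sum w_i\,\omega(d_i^2).
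\end{split}
\end{equation}
Moreover,
\begin{equation}\label{eq:G2}
-\log\E e^{-f(DG)}\ge\E f(G)-\frac12\Var f(G)-\sum w_i(1-d_i).
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $0<r\le1$, $a>0$, $0\le q\le a^2r/2$ and $b_1,\ldots,b_n\in\R$ satisfy
\begin{equation}\label{eq:hyp}
ard_iy+\log(1+ad_iy)\ge b_iy-qy^2,\qquad y\ge0,\ i\le n.
\end{equation}
Put $c=ar(1+r)$ and $Z=\E e^{-cf(DG/r)}$. We shall show that
\begin{equation}\label{eq:G}
-\log Z\ge c\E f(G)+\sum(b_i-c)w_i-(a^2r^2+2q)\Var f(G).
\end{equation}
For \eqref{eq:G1}, choose $r=\sqrt t$, $a=\frac{1-r}{r}$, $q=I(r)$ and $b_i=-\log t-\omega(t)\omega(d_i^2)$. This is allowed by \eqref{eq:I} and Lemma \ref{lm:scalar}, and gives $c=1-t$ and $a^2r^2+2q=I(t)$. For \eqref{eq:G2}, choose $r=1$, $a=\frac12$, $q=\frac18$ and $b_i=d_i$, and use $\log(1+x)\ge x-x^2/2$, $x\ge0$.

\emph{Step 1: transport.} We start as in Cordero-Erausquin's proofs of Gaussian inequalities \cite{CE}. Consider the probability density proportional to $\exp(-cf(x/r)-|D^{-1}x|^2/2)$. Its ratio to the standard Gaussian density is log-concave, because $d_i\le1$. By the theorems of Brenier \cite{Bre} and Caffarelli \cite{Caf}, such a density is that of $\Theta(G)$ for a $1$-Lipschitz map $\Theta$ which is the gradient of a convex function. The derivative $J$ of $\Theta$ is symmetric positive semidefinite, and the change of variables formula holds almost everywhere (see \cite{McC}). With $T=D^{-1}\Theta$, it says that $\det J>0$ and
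\[
-\log Z=cf(\Theta(x)/r)+\tfrac12|T(x)|^2-\tfrac12|x|^2-\log\det(D^{-1}J(x))\qquad\text{a.e.}
\]
From now on all functions are evaluated at $G$. By convexity, $f(\Theta/r)\ge f+\scal{\nabla f}{\Theta/r-G}$. Gaussian integration by parts gives $\E\scal{G}{T-G}=\E\tr(D^{-1}J)-n$. Hence
\begin{equation}\label{eq:step1}
-\log Z\ge c\E f-c\sum w_i+\Sigma,
\end{equation}
where
\[
\Sigma=\E\Big[a(1+r)\scal{\nabla f}{\Theta}+\tfrac12|T-G|^2+\tr(D^{-1}J)-n-\log\det(D^{-1}J)\Big].
\]

\emph{Step 2: eliminating the map.} Let $(P_s)$ be the Ornstein--Uhlenbeck semigroup, with generator $L=\Delta-\scal{x}{\nabla}$. Define a vector field $U$ and its derivative $M$ by
\[
U=(1+r)\int_0^\infty e^{-rs}P_s\nabla f\,\dd s,\qquad M=(1+r)\int_0^\infty e^{-(1+r)s}P_s\nabla^2f\,\dd s.
\]
Both are smooth and bounded, $M$ is positive semidefinite, $\E M_{ii}=w_i$ and $rU-LU=(1+r)\nabla f$. Integrating by parts,
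\[
(1+r)\E\scal{\nabla f}{\Theta}=r\E\scal{DU}{T}+\E\tr(MJ).
\]
Completing the square and using $|DU|\le|U|$, we get
\[
ar\scal{DU}{T}+\tfrac12|T-G|^2\ge ar\scal{DU}{G}-\tfrac12a^2r^2|U|^2,
\]
and $\E\scal{DU}{G}=\E\tr(DM)$. Let $A=D^{-1}+aM$. The eigenvalues of $AJ$ are positive, so $\tr(AJ)-n\ge\log\det(AJ)$. Altogether,
\[
\Sigma\ge\E\Big[ar\tr(DM)+\log\det(DA)-\tfrac12a^2r^2|U|^2\Big].
\]
Let $y_j\ge0$ be the eigenvalues of $M$, with orthonormal eigenvectors $u_j$. The matrix $p_{ij}=\scal{e_i}{u_j}^2$ is doubly stochastic and $M_{ii}=\sum_jp_{ij}y_j$. The Golden--Thompson inequality, $\tr e^{B+C}\le\tr(e^Be^C)$ for symmetric $B,C$ (see \cite{Bha}), yields
\[
\tr e^{-sA}\le\sum_{i,j}p_{ij}e^{-s(1/d_i+ay_j)},\qquad s>0.
\]
Since $\log x=\int_0^\infty(e^{-s}-e^{-sx})\frac{\dd s}{s}$, it follows that $\log\det(DA)\ge\sum_{i,j}p_{ij}\log(1+ad_iy_j)$. Also $\tr(DM)=\sum_{i,j}p_{ij}d_iy_j$. Thus \eqref{eq:hyp} gives
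\begin{equation}\label{eq:step2}
\Sigma\ge\sum b_iw_i-\E\Big[\tfrac12a^2r^2|U|^2+q\tr(M^2)\Big].
\end{equation}

\emph{Step 3: the variance.} Let $f=\sum_kQ_k$ be the Hermite expansion, $LQ_k=-kQ_k$. As $f$ is even, $Q_1=0$ (a gain from symmetry familiar from \cite{CFM}). We have $U=\sum_{k\ge2}\frac{1+r}{r+k-1}\nabla Q_k$, as well as $\E|\nabla Q_k|^2=k\E Q_k^2$ and $\E\tr((\nabla^2Q_k)^2)=k(k-1)\E Q_k^2$. By orthogonality, the expectation in \eqref{eq:step2} equals
\[
(1+r)^2\sum_{k\ge2}\frac{k}{r+k-1}\cdot\frac{a^2r^2/2+q(k-1)}{r+k-1}\,\E Q_k^2.
\]
Both fractions are nonincreasing in $k$, the first because $r\le1$ and the second because $q\le a^2r/2$. Replacing them by their values at $k=2$ gives the upper bound $(a^2r^2+2q)\Var f(G)$. Together with \eqref{eq:step1} and \eqref{eq:step2}, this proves \eqref{eq:G}.
\end{proof}

\subsection{The exponential factor}

Let $Y=(Y_1,\ldots,Y_n)$ have independent mean $1$ exponential coordinates. The following lemma pays for the last term in \eqref{eq:G1}. The coupling is the triangular one used by Talagrand in \cite{Tal}.

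\begin{lemma}\label{lm:exp}
Let $h\colon[0,\infty)^n\to(0,1]$ be continuous and nonincreasing in each variable. Let $F$ be a $C^1$ function on $(0,\infty)^n$ with $0\le\partial_iF(y)\le C/\sqrt{y_i}$ for some constant $C$ and all $i$. There is a random vector $\tilde Y$ with $0<\tilde Y_i\le Y_i$ such that $H=\E\log h(\tilde Y)-\log\E h(Y)$ is finite and nonnegative, and
\begin{equation}\label{eq:exp}
\E\sum Y_i\,\partial_iF(Y)\,\omega(\tilde Y_i/Y_i)\le\sqrt{H\Var F(Y)}.
\end{equation}
\end{lemma}
\begin{proof}
First let $n=1$. Put $p(y)=h(y)e^{-y}/\E h(Y)$, define $\tau$ by $\int_{\tau(y)}^\infty p=e^{-y}$ and let $\tilde Y=\tau(Y)$, which has density $p$. Then $\tau(0)=0$ and $p(\tau(y))\tau'(y)=e^{-y}$. Monotonicity of $h$ gives $\int_x^\infty p\le p(x)$, so $0<\tau'\le1$. As $\E\tau(Y)=\E\tau'(Y)$,
\[
H=\E\big[\tau(Y)-Y-\log\tau'(Y)\big]=\E\,\omega(\tau'(Y))^2.
\]
Convexity of $\omega$ gives $y\,\omega(\tau(y)/y)\le\int_0^y\omega(\tau'(s))\dd s$. Setting $g(s)=e^s\int_s^\infty F'(y)e^{-y}\dd y$ and using $F'\ge0$, we obtain
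\[
\E\, YF'(Y)\,\omega(\tilde Y/Y)\le\E\,\omega(\tau'(Y))g(Y)\le\sqrt{H\,\E g(Y)^2}.
\]
Finally, by Fubini's theorem,
\[
\E g(Y)^2=\int_0^\infty\!\!\int_0^\infty F'(x)F'(y)\big(e^{-\max\{x,y\}}-e^{-x-y}\big)\dd x\,\dd y=\Var F(Y),
\]
because the expression in brackets is the covariance of $\1_{Y>x}$ and $\1_{Y>y}$.

For general $n$, let $h_i(y_1,\ldots,y_i)=\E h(y_1,\ldots,y_i,Y_{i+1},\ldots,Y_n)$, $0\le i\le n$, and define $F_i$ in the same way. Suppose that $\tilde Y_1,\ldots,\tilde Y_{i-1}$ have been constructed as functions of $Y_1,\ldots,Y_{i-1}$. Condition on these variables and construct $\tilde Y_i$ from $Y_i$ by the one-dimensional case, applied to $h_i(\tilde Y_1,\ldots,\tilde Y_{i-1},\cdot)$ and $F_i(Y_1,\ldots,Y_{i-1},\cdot)$. The law of $(\tilde Y_1,\ldots,\tilde Y_i)$ has density $h_i/h_0$ with respect to that of $(Y_1,\ldots,Y_i)$, so $\log h_i(\tilde Y)$ is integrable. Since $\tilde Y_i$ does not depend on $Y_{i+1},\ldots,Y_n$, the $i$th term in \eqref{eq:exp} is unchanged when $F$ is replaced by $F_i$. By the one-dimensional bound and the Cauchy--Schwarz inequality, this term is at most $\sqrt{H_iV_i}$, where
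\[
H_i=\E\log h_i(\tilde Y)-\E\log h_{i-1}(\tilde Y)\ge0,\qquad V_i=\E\big(F_i(Y)-F_{i-1}(Y)\big)^2.
\]
As $\sum H_i=H$ and $\sum V_i=\Var F(Y)$, one more application of the Cauchy--Schwarz inequality gives \eqref{eq:exp}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:main}}

Let $f$ be regular. For $\rho\in[0,\infty)^n$, the function $f_\rho(x)=f(\rho_1x_1,\ldots,\rho_nx_n)$ is also regular. Anderson's inequality \cite{And} states that $\E e^{-f(W+z)}\le\E e^{-f(W)}$ for every even convex $f$, centred Gaussian vector $W$ and $z\in\R^n$. Increasing $\rho_i$ amounts to adding an independent Gaussian vector to $(\rho_jG_j)_{j\le n}$. Therefore, for every even convex $f$,
\begin{equation}\label{eq:And}
\rho\mapsto\E e^{-f_\rho(G)}\quad\text{is nonincreasing in each variable.}
\end{equation}

The vector $X$ has the same law as $(\sqrt{2Y_i}G_i)_{i\le n}$ with $Y$ and $G$ independent (see \cite{ENT, LT}). Writing $\rho=(\sqrt{2y_i})_{i\le n}$, set
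\[
h(y)=\E e^{-(1-t)f_\rho(G/\sqrt t)},\qquad F(y)=\E f_\rho(G),\qquad V(y)=\Var f_\rho(G).
\]
The numbers $w_i$ associated with $f_\rho$ in Lemma \ref{lm:gauss} are $w_i(y)=2y_i\partial_iF(y)$, and $0\le w_i(y)\le C\sqrt{y_i}$. In view of \eqref{eq:And}, Lemma \ref{lm:exp} applies to $h$ and $F$. Let $\tilde Y$ and $H$ be as in that lemma. Inequality \eqref{eq:G1} for $f_\rho$, with $y=Y$ and $d_i^2=\tilde Y_i/Y_i$, reads
\[
-\log h(\tilde Y)\ge(1-t)F(Y)+I(t)\Big(\sum w_i(Y)-V(Y)\Big)-2\omega(t)\sum Y_i\,\partial_iF(Y)\,\omega(\tilde Y_i/Y_i).
\]
We take expectations and use \eqref{eq:exp} together with
\[
2\omega(t)\sqrt{H\Var F(Y)}\le H+I(t)\Var F(Y).
\]
Since $-\log\E h(Y)=H-\E\log h(\tilde Y)$, the quantity $H$ cancels and
\[
-\log\E h(Y)\ge(1-t)\E F(Y)+I(t)\Big(\E\sum w_i(Y)-\E V(Y)-\Var F(Y)\Big).
\]
This is \eqref{eq:main}, because $\E\sum w_i(Y)=\E\scal{X}{\nabla f(X)}$ and $\E V(Y)+\Var F(Y)=\Var f(X)$.\hfill$\square$

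\section{Generalisations}\label{sec:gen}

The law of the mixing variables entered only through Lemma \ref{lm:exp}. At the cost of a factor of $3$, Theorem \ref{thm:conv} holds with no assumption on this law.

\begin{theorem}\label{thm:mix}
Let $X=(R_1G_1,\ldots,R_nG_n)$, where the $R_i$ are nonnegative random variables, the $G_i$ are standard Gaussian, and all $2n$ variables are independent. Let $f\colon\R^n\to\R$ be even and convex, with $\E f(X)^2<\infty$. For every $\lambda>0$,
\begin{equation}\label{eq:mix}
\E e^{-\lambda(f(X)-\E f(X))}\le\exp\left(\frac{3\lambda^2}{2}\Var f(X)\right).
\end{equation}
In particular, $\p{f(X)<\E f(X)-u\sqrt{\Var f(X)}}\le e^{-u^2/6}$ for $u>0$.
\end{theorem}

We first illustrate the scope of this statement.

\subsection{Examples}

The densities proportional to $e^{-|x|^p}$, $0<p\le2$, and Student's distributions are Gaussian mixtures (see \cite{ENT}). Thus for independent Student variables with more than two degrees of freedom, every norm of $\sum X_iv_i$ has a sub-Gaussian lower tail at the scale of its standard deviation, although the summands have polynomial tails. Symmetry and light tails would not suffice. If the $X_i$ are uniform on $[-1,1]$, then $n(1-\max_i|X_i|)$ converges in law and in moments to an exponential variable, so \eqref{eq:mix} fails with any universal constant.

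The constant $\frac32$ in \eqref{eq:mix} cannot be lowered to $\frac12$. Let the $R_i$ be Bernoulli with mean $p$ and fix $\eta>0$. Let $k=\lceil n\p{|X_1|>\eta}\rceil$ and let $f(x)$ be the sum of the $k$ largest among the $|x_i|$, which is a norm. The convex function $\phi(u)=ku+\sum(|X_i|-u)_+$ has minimum $f(X)$, attained at the $k$th largest value $\xi$ of the $|X_i|$. With $N=\#\{i:|X_i|>\eta\}$, convexity gives
\[
0\le\phi(\eta)-f(X)\le|N-k|\,|\xi-\eta|.
\]
As $n\to\infty$, we have $N-k=O(\sqrt n)$ in $L_4$. Moreover, $\xi\to\eta$ in probability, hence in $L_4$, because $\xi\le\frac1k\sum|X_i|$ is bounded in $L_5$. So $\phi(\eta)-f(X)=o(\sqrt n)$ in $L_2$ and
\[
\frac{\E f(X)}{n}\to p\,\E|G_1|\1_{|G_1|>\eta},\qquad \frac{\Var f(X)}{n}\to\Var\big((|X_1|-\eta)_+\big)\le p\,\E(|G_1|-\eta)_+^2.
\]
Suppose that \eqref{eq:conv} held for these $X$ and $f$. Using $f(X)\le\sum|X_i|$, taking logarithms, dividing by $np$ and letting $n\to\infty$ and then $p\to0$, we would get
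\[
\E e^{-\lambda|G_1|}-1+\lambda\E|G_1|\1_{|G_1|>\eta}\le\frac{\lambda^2}{2}\E(|G_1|-\eta)_+^2.
\]
Take $\eta=\lambda\to0$ and put $\kappa=\sqrt{2/\pi}$. Up to $O(\lambda^4)$, the left hand side is $\frac12\lambda^2-\frac56\kappa\lambda^3$ and the right hand side is $\frac12\lambda^2-\kappa\lambda^3$, a contradiction. We do not know the best constant in \eqref{eq:mix}.

\subsection{Proof of Theorem \ref{thm:mix}}

We can assume that $\lambda=1$ and, by the approximation from Section \ref{sec:proof}, that $f$ is regular. For $\rho\in[0,\infty)^n$, now let
\[
h(\rho)=\E e^{-f_\rho(G)},\quad F(\rho)=\E f_\rho(G),\quad V(\rho)=\Var f_\rho(G),\quad w_i(\rho)=\E G_i\partial_if_\rho(G).
\]
Integration by parts gives $w_i(\rho)=\E(G_i^2-1)f_\rho(G)$, so $\sum w_i(\rho)^2\le2V(\rho)$ by Bessel's inequality. By continuity, \eqref{eq:G2} holds for all $d_i\in[0,1]$. Given $\rho,\rho'\in[0,\infty)^n$, we apply it to $f_\rho$ with $d_i=\rho_i'/\rho_i$ if $\rho_i'<\rho_i$ and $d_i=1$ otherwise. Then $D\rho\le\rho'$ coordinatewise, so by \eqref{eq:And},
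\begin{equation}\label{eq:pair}
-\log h(\rho')\ge-\log h(D\rho)\ge F(\rho)-\frac12V(\rho)-\sum w_i(\rho)\1_{\rho_i\ne\rho_i'}.
\end{equation}

In place of Lemma \ref{lm:exp} we use Marton's coupling inequality (\cite{Mar}, see also \cite{Sam}): if $R$ has independent coordinates and a probability measure $\mu$ has relative entropy $H$ with respect to the law of $R$, then $R$ can be coupled with a vector $\tilde R$ of law $\mu$ so that
\[
\E\sum\p{\tilde R_i\ne R_i\,\big|\,R}^2\le2H.
\]
Let $\mu$ have density $h/\E h(R)$ with respect to the law of $R$. Then $H=\E\log h(\tilde R)-\log\E h(R)$ is finite. Conditioning on $R$ and using $xy\le\frac12(x^2+y^2)$,
\[
\E\sum w_i(R)\1_{R_i\ne\tilde R_i}\le\frac12\E\sum w_i(R)^2+H\le\E V(R)+H.
\]
Thus \eqref{eq:pair} with $\rho=R$ and $\rho'=\tilde R$ gives
\[
-\log\E e^{-f(X)}=H-\E\log h(\tilde R)\ge\E f(X)-\frac32\E V(R).
\]
Since $\E V(R)\le\Var f(X)$, this proves \eqref{eq:mix}, and Markov's inequality gives the tail bound.\hfill$\square$

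\section{Further remarks}\label{sec:rem}

\subsection{Moments}

The right hand side of \eqref{eq:laplace} is the Laplace transform of the gamma law with parameter $\beta$. This leads to moment comparisons, which become equalities in the Euclidean limit described after Theorem \ref{thm:norm}.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:norm}, for $0<p<\beta$,
\[
\E\|S\|^{-2p}\le\frac{\beta^p\,\Gamma(\beta-p)}{\Gamma(\beta)}\big(\E\|S\|^2\big)^{-p}.
\]
Moreover, $\E\|S\|^6\ge\big(1+\frac1\beta\big)\big(1+\frac2\beta\big)\big(\E\|S\|^2\big)^3$.
\end{corollary}
\begin{proof}
For the first bound, integrate \eqref{eq:laplace} against $\theta^{p-1}\dd\theta/\Gamma(p)$. For the second, note that the two sides of \eqref{eq:laplace} agree to second order at $\theta=0$, and compare the coefficients of $\theta^3$.
\end{proof}

In the same way, \eqref{eq:conv} shows that $\E(\|S\|-\E\|S\|)^3\ge0$ for every norm.

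\subsection{Small ball estimates in terms of the inradius}

Let $X$ be as in Theorem \ref{thm:conv}. Let $K$ be an origin-symmetric convex body in $\R^n$ with Euclidean inradius $r(K)$ and $\p{X\in K}\le\frac12$. Eskenazis, Nayar and Tkocz showed in \cite{ENT} that
\[
\p{X\in sK}\le s^{r(K)/(2\sqrt6)}\,\p{X\in K},\qquad 0<s<1.
\]
For the Gaussian measure, Lata\l a and Oleszkiewicz \cite{LO} had obtained an exponent of order $r(K)^2$. The exponential measure has this stronger decay too.

\begin{corollary}
For $X$ and $K$ as above and every $s>0$,
\[
\p{X\in sK}\le\big(\sqrt{2e}\,s\big)^{r(K)^2/16}.
\]
\end{corollary}
\begin{proof}
The norm with unit ball $K$ is $1/r(K)$-Lipschitz, and $m=\E\|X\|^2\ge\frac12$. The Poincar\'e inequality $\Var g(X)\le4\E|\nabla g(X)|^2$ (see \cite{BL}) gives $\Var(\|X\|^2)\le16m/r(K)^2$, so $\beta\ge r(K)^2/32$. We can assume that $2es^2<1$. Then \eqref{eq:norm} with $t=s^2/m$ bounds the probability by $(et)^\beta\le(2es^2)^{r(K)^2/32}$.
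\end{proof}

The order $r(K)^2$ is optimal. For the Euclidean ball of measure $\frac12$, we have $r(K)^2=(2+o(1))n$, while $\p{X\in sK}$ is of order $s^n$ as $s\to0$.

\end{document}
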